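# The Best of Both Worlds for Every Prior: Utility and Engagement within a Constant of Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommendation platform observes clicks, while its users care about utility. Besbes, Kanoria and Kumar (2024) showed in a logit model with popular and niche items that one policy can be nearly optimal for both objectives. Their theorem concerns two recommended items, one family of two-point priors, and an iterated limit. We prove a non-asymptotic version for any number of items, any discount factor $\delta$, and any prior with finite expected utility. A single policy comes within an additive constant of both the best achievable utility and the best achievable engagement, and the constant depends on neither the prior nor $\delta$. If niche utilities are bounded below, every utility-optimal policy has this property, as those authors anticipated for their prior. Without a lower bound, exact utility maximization loses $O(\ln\frac{2}{1-\delta})$ clicks. We show that both orders are tight.

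## 1. Introduction

Engagement and utility can rank recommendation policies very differently. A click counts once however much the user enjoys the item, so content that a few users value enormously adds little to engagement. Besbes, Kanoria and Kumar (2024), henceforth BKK, showed that an engagement maximizer may therefore never display such content and may forgo a constant fraction of user utility.

Their main positive result is that the conflict is one-sided. Suppose two items are displayed, and the niche utility is $(1-p)/p$ with probability $p$ and $-1$ otherwise. Their policy PEAR attains a fraction of optimal utility and of optimal engagement that tends to one when first $p\to0$ and then $\delta\to1$ (their Theorem 2 and Corollaries 1 and 2). Their formulas show that, after the limit in $p$, both additive losses are bounded in $\delta$. For other priors they give numerical evidence. They also expect, without proof, that the utility-optimal policy loses little engagement.

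In the limit $p\to0$, one failure to choose a niche item essentially reveals the user's type. Under a general prior, learning takes much longer. This leads to our question.

*When preferences are hard to learn, how much engagement must a platform give up to serve its users as well as possible?*

Let $H=1/(1-\delta)$ be the effective horizon. Both objectives grow linearly in $H$. Our contributions are as follows.

1. **The best of both worlds for every prior.** One policy is within an additive constant of both optima, uniformly over priors and discount factors (Theorem 1). Both relative losses are therefore $O(1-\delta)$.

2. **The price of exactly optimal utility.** Every utility-optimal policy loses $O(1)$ clicks if niche utilities are bounded below, and $O(\ln 2H)$ clicks in general (Theorem 2). The first case includes the two-point and generalized Pareto families of BKK, uniformly in their parameters.

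3. **Tightness.** The constant loss cannot be made to vanish. The logarithmic loss occurs already with two displayed items and two-point priors (Theorem 3).

These guarantees do not follow from regret bounds. By the standard two-point argument, there are priors under which every policy falls short of an informed oracle by order $\sqrt H$ (Lattimore and Szepesvári 2020). We instead compare the two optimal values directly, without computing either.

### 1.1. Related Literature

*Engagement and Utility.* The gap between measured engagement and user value is studied by Milli et al. (2021) and Kleinberg et al. (2024), among others. The model, the question, and the idea of exploring with one niche item beside popular ones come from BKK. We know of no earlier extension of their guarantee to general priors.

*Exploration with Assortments.* The logit bandit literature bounds regret for a single objective (Agrawal et al. 2019). Baek et al. (2026) characterize optimal exploration of new products, mainly when one purchase reveals a product's quality, and show that a single entrant should be paired with the best incumbents. Our Proposition 2 has a similar message for noisy learning, discounting, and a utility objective.

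*Sequential Testing and Changes of Prior.* Ranking experiments by information per unit cost goes back to Chernoff (1959). Lorden (1967) obtained tests whose Bayes risk exceeds the optimum by the cost of boundedly many observations. Our auxiliary stopping rules are one-sided tests in the tradition of Robbins (1970). Simchowitz et al. (2021) bound the effect of a misspecified prior by quantities that grow with the horizon. We need a horizon-free bound for one particular reweighting of the prior. We obtain it from a Bernoulli factory (Keane and O'Brien 1994), using the known power-series construction for fractional powers (Wästlund 1999, Mendo 2019).

**Organization of the paper.** Section 2 sets up the model. Section 3 states the guarantees and the two propositions behind them. Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2. Model

We use the model of BKK with any number $K\ge1$ of displayed items. Popular items have known base utility $V_{\sf P}\ge0$. Niche items have base utility $V_{\sf N}$, drawn once from a known prior and hidden from the platform. The outside option has base utility $0$. In each period $t=0,1,\dots$, every option receives an independent mean-zero standard Gumbel shock, and the user takes the best option. We assume only that $\mathbb E[V_{\sf N}^+]<\infty$.

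For a discount factor $\delta\in(0,1)$, let ${\sf Eng}(\pi)$ be the expected discounted number of periods in which a displayed item is chosen. Let ${\sf Util}(\pi)$ be the expected discounted utility of the chosen options. Their maxima over online, possibly randomized, policies are ${\sf Eng}^*$ and ${\sf Util}^*$. As in BKK, ${\sf APP}$ always shows only popular items, and the oracle ${\sf OPT}$ always shows only the user's preferred type.

**Throughout, $c,C,C_0,\dots$ are positive constants that depend only on $K$ and $V_{\sf P}$.** Unnumbered constants may change from line to line.

Let $\theta=V_{\sf N}-V_{\sf P}$ have law $F$, and put
$$a=e^{V_{\sf P}},\qquad q=\frac{a}{1+Ka},\qquad q_k=kq,\qquad w=e^\theta,\qquad \bar\theta=\min\{|\theta|,1\}.$$
*Slate $k$* consists of $k$ niche items and $K-k$ popular items. A slate is *wide* if $k\ge2$. Define
$$y_k(\theta)=\ln(1-q_k+q_ke^\theta),\qquad m_k(\theta)=y_k'(\theta)=q_ke^{\theta-y_k(\theta)}.$$
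By the logit formulas (Anderson et al. 1992), slate $k$ yields expected utility $\ln(1+Ka)+y_k(\theta)$ and engagement $1-e^{-y_k(\theta)}/(1+Ka)$. A niche item is chosen, which we call a *success*, with probability $m_k(\theta)$.

Given whether a success occurred, the rest of the observation does not depend on $\theta$. We may therefore take a history $h$ to consist of the slates $k_t$ and the success indicators $Z_t$. Its likelihood relative to $\theta=0$ is
$$L_h(\theta)=\frac{\mathbb P_\theta(h)}{\mathbb P_0(h)}=\exp\sum_t\big(Z_t\theta-y_{k_t}(\theta)\big).$$

With $y^*=\max\{0,y_K\}$, define the *gain*, the *utility regret* and the *engagement regret* of a policy by
$$v_\pi(\theta)=\mathbb E_\theta\sum_t\delta^ty_{k_t}(\theta),\qquad r_\pi=Hy^*-v_\pi,\qquad d_\pi(\theta)=\mathbb E_\theta\sum_t\delta^t\big(e^{-y_{k_t}(\theta)}-e^{-y^*(\theta)}\big).$$
Then
$${\sf Util}({\sf OPT})-{\sf Util}(\pi)=\int r_\pi\,dF,\qquad {\sf Eng}({\sf OPT})-{\sf Eng}(\pi)=\frac{1}{1+Ka}\int d_\pi\,dF.$$
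For a finite measure $G$ with $\int\theta^+dG<\infty$, let $J(G)=\max_\pi\int v_\pi\,dG\ge0$. All these maxima exist, because the policies form a compact set in the product topology and the objectives are continuous by dominated convergence.

## 3. Analysis of General Distributions for the Niche Type

**SIFT: a policy for both objectives.** Our policy, the Single-Item First Test, precedes a utility-optimal policy with a screening phase. This phase identifies users who clearly dislike niche content while showing them only one niche item at a time. The guarantee uses $s=1$, and smaller values of $s$ appear in the proofs.

> **Algorithm 1: ${\sf SIFT}(s)$, for $K\ge2$ and $s\in(0,1]$.**
>
> *Input:* $F$, $\delta$, and a utility-optimal policy $\pi$.
>
> *Initialize:* $A=(-\infty,-s)$, $B=[-s,\infty)$, $\Delta=m_1(-s)-m_1(-2s)$, and for $j\ge0$,
> $$t_j=8^j\lceil128/\Delta^2\rceil,\qquad \omega_j=m_1(-s)-2^{-j-1}\Delta.$$
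>
> 1. Show slate 1 repeatedly. Let $S_n$ and $L_n$ be the number of successes and the likelihood after $n$ periods. With $C_0$ from Lemma 4, define
> $$\rho=\min\{t_j:S_{t_j}>\omega_jt_j\},\qquad \tau=\min\Big\{n\ge0:J(L_nF|_B)\le\frac{C_0}{s}\,(L_nF)(A)\Big\}.$$
> 2. After $\min\{\rho,\tau\}$ periods, if this is finite, switch. If $\rho\le\tau$, discard the history and run $\pi$. Otherwise run ${\sf APP}$.

**Theorem 1 (Best of Both Worlds for Every Prior).** *For every prior and every $\delta$, there is an online policy $\hat\pi$ with*
$${\sf Util}(\hat\pi)\ge{\sf Util}^*-C\qquad\text{and}\qquad{\sf Eng}(\hat\pi)\ge{\sf Eng}^*-C.$$
*One may take $\hat\pi={\sf SIFT}(1)$ if $K\ge2$, and any utility-optimal policy if $K=1$.*

**The utility-optimal policy.** For priors bounded below, no screening is needed.

**Theorem 2 (Price of Optimal Utility).** *For every prior and every $\delta$, every utility-optimal policy $\pi$ satisfies*
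$${\sf Eng}^*-{\sf Eng}(\pi)\le C\ln(2H).$$
*If $V_{\sf N}\ge-b$ almost surely, for some $b\ge0$, then also*
$${\sf Eng}^*-{\sf Eng}(\pi)\le Ce^{b}.$$

**Corollary 1 (Uniform Ratios).** *Let $\pi$ be the policy of Theorem 1 under any prior, or any utility-optimal policy under a prior with $V_{\sf N}\ge-1$. Then*
$$\frac{{\sf Eng}(\pi)}{{\sf Eng}^*}\ge1-C(1-\delta),\qquad\frac{{\sf Util}(\pi)}{{\sf Util}^*}\ge1-C(1-\delta),\qquad\frac{{\sf Util}(\pi)}{{\sf Util}({\sf OPT})}\ge1-C\sqrt{1-\delta}.$$

For the two-point prior of BKK, the ratios thus tend to one as $\delta\to1$ uniformly in $p$.

**Why the objectives nearly agree.** If only slates 0 and 1 were available, the engagement gain would be the utility gain multiplied by
$$g(\theta)=\int_0^1e^{-uy_1(\theta)}\,du.$$
Changing the objective would then amount to reweighting the prior. The platform can cheaply generate a coin whose bias is proportional to $g(\theta)$, and an optimal policy cannot gain much from a cheap signal. This idea gives our first proposition. Put $\bar g=\max\{g,1\}$, which is bounded by $C$.

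**Proposition 1 (Reweighting).** *If $\pi$ is utility-optimal and $\pi'$ is any policy, then*
$$\int\bar g\,r_\pi\,dF\le\int d_{\pi'}\,dF+C.$$

The remaining discrepancy comes from wide slates shown to users with $\theta<0$. For such $\theta$ write $x_k=-y_k(\theta)$, and define
$$W_\pi(\theta)=\mathbb E_\theta\sum_t\delta^tx_{k_t}\mathbf 1\{k_t\ge2\}.$$
Set $W_\pi(\theta)=0$ for $\theta\ge0$.

**Proposition 2 (Wide Slates Are Rarely Wasted).** *If $\pi$ is utility-optimal, then*
$$\int\bar\theta\,e^\theta\,W_\pi\,dF\le C.$$

The factor $e^\theta$ reflects the fact that the advantage of exploring with a single niche item fades as $\theta\to-\infty$. The screening phase of SIFT compensates for exactly this factor.

## 4. Tightness of the Guarantees

**Theorem 3 (Lower Bounds).**

*(a) Fix $\delta$, and consider the two-point prior of BKK with $p$ sufficiently small. Every policy $\pi$ satisfies*
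$${\sf Eng}(\pi)\le{\sf Eng}^*-c\qquad\text{or}\qquad{\sf Util}(\pi)\le{\sf Util}^*-H/2+C.$$

*(b) Let $K=2$ and let $e^{V_{\sf P}}$ be transcendental, for example $V_{\sf P}=1$. There are a sequence $\delta\to1$ and corresponding two-point priors under which every utility-optimal policy $\pi$ satisfies*
$${\sf Eng}^*-{\sf Eng}(\pi)\ge c\ln H.$$

Part (a) uses the example of BKK to show that the relative loss of order $1-\delta$ in Theorem 1 is optimal. Part (b) shows that the constant bound in Theorem 2 needs the lower bound on $V_{\sf N}$. By Theorem 1, conceding a constant amount of utility always removes this logarithmic loss.

## 5. Conclusion

With one niche type, the unavoidable conflict between utility and engagement is bounded, whatever the prior and the horizon. Maximizing engagement can cost order $H$ units of utility, whereas near-optimal utility costs only a constant number of clicks.

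Our policies use the prior and its value function. We make no claim about computing them efficiently, and we have not optimized the constants. It remains open whether a constant suffices when there are several niche types or when $V_{\sf P}$ is unknown.

# Appendix

Appendix A collects elementary facts. Appendices B and C prove the two propositions, Appendix D deduces the guarantees, and Appendix E proves the lower bounds. Appendix F proves the helper lemmas.

## A. Useful Technical Results

**Elementary estimates.** Let $k\ge1$. The function $y_k$ is convex, with $y_k(0)=0$ and $m_k'=m_k(1-m_k)$. Hence $m_k(\theta)-q_k$ has the sign of $\theta$, and
$$c\bar\theta\le|m_k(\theta)-q_k|\le|\theta|/4.$$
For $\theta<0$, we have $x_k=-\ln(1-kq(1-w))$, so
$$x_k\ge kx_1,\qquad x_1\ge q(1-w)\ge c\bar\theta,\qquad x_k\le\min\{|\theta|,C\bar\theta\}.$$
For $\theta>0$, we have $0\le y_k\le y_K\le\theta$ and $y_K-y_1\le\ln K$. In particular, slate 1 incurs utility regret at most $C\bar\theta$ per period for every $\theta$.

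**Comparing the two regrets.** Let $f(x)=(e^x-1)/x$, which is increasing with $f'\ge1/2$ on $x>0$. For $\theta<0$, slate $k$ has engagement regret $f(x_k)x_k$, and $g=f(x_1)\ge1$. For $\theta\ge0$, the ratio of engagement regret to utility regret lies in $[e^{-\theta},1]$, as does $g$. Thus every policy satisfies
$$d_\pi\le\bar g\,r_\pi+C\bar\theta W_\pi,\qquad d_\pi\ge g\,r_\pi\ \ (\theta<0),\qquad d_\pi\ge e^{-\theta}r_\pi\ \ (\theta\ge0).\tag{1}$$

**The value function.** Since $v_\pi(\theta)$ is zero or has the sign of $\theta$, every bounded weight $u\ge0$ satisfies
$$u\ge1\text{ on }\{\theta<0\}\ \text{ and }\ u\le1\text{ on }\{\theta>0\}\quad\Longrightarrow\quad J(uG)\le J(G).\tag{2}$$
The hypotheses are needed only $G$-almost everywhere.

After any history $h$ of positive probability, the continuation of a utility-optimal policy is optimal for $L_hF$. If it can show slate 0 there, then $J(L_hF)=\delta J(L_hF)$, so $J(L_hF)=0$.

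Per-period regrets are nonnegative. Consequently, a policy started afresh at a stopping time contributes at most its own regret.

**Probabilistic tools.** We use the following standard facts.

* **(T1)** Suppose a process starts at $0$ and has bounded increments, each at most $1$, with conditional means $\mu_n\ge0$. If $\zeta$ is the first time it reaches or exceeds $z\ge0$, then $\mathbb E\sum_{n\le\zeta}\mu_n\le z+1$. This follows by optional stopping.
* **(T2)** Suppose $M$ is a martingale with $M_0=0$ whose increments conditionally lie in intervals of length $1$. For $\alpha,z>0$, Hoeffding's lemma and Ville's inequality give $\mathbb P(\sup_n(M_n-\alpha n)\ge z)\le e^{-8\alpha z}$. Hence $\mathbb E\sup_n(M_n-\alpha n)\le1/(8\alpha)$.
* **(T3)** A bounded nondecreasing function and a bounded nonincreasing function of a sequence of independent bits have nonpositive covariance (Harris 1960).

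The first lemma compares a wide slate with slate 1. Its proof is in Appendix F.1.

**Lemma 1.** *Fix $\theta<0$ and $2\le k\le K$. Write $m_k=m_k(\theta)$ and $\ell_k(z)=y_k(z)/z-m_k$. For all $z\ge\theta$ with $z\ne0$,*
$$\text{(i)}\ \ \frac{y_k(z)}{y_1(z)}\le\frac{x_k}{x_1},\qquad\text{(ii)}\ \ \frac{m_k}{x_k}-\frac{m_1}{x_1}\ge\frac{qw}{2},\qquad\text{(iii)}\ \ \frac{\ell_k(z)}{x_k}\le\Big(1-\frac{qw}{2}\Big)\frac{\ell_1(z)}{x_1}.$$

## B. Proof of Proposition 1

A *trial of depth $D\ge1$* shows slate $K$ until the number of successes after $n$ periods satisfies $S_n-nq_K\le-D$.

**Lemma 2.** *If $\theta<0$, the trial ends almost surely and incurs utility regret at most $CD$. If $\theta>0$, it incurs no regret and ends with probability at most $e^{-D\theta}$.*

*Proof.* For $\theta<0$, the walk $nq_K-S_n$ has drift $(1-q_K)(e^{x_K}-1)\ge(1-q_K)x_K$, so (T1) applies. For $\theta>0$, convexity gives $y_K(\theta)\ge q_K\theta$. Hence $L_h(\theta)\le e^{-D\theta}$ for every history at which the trial ends. ∎

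We compare $\pi$ with the following policy.

1. Run a trial of depth 1. Let $\psi(\theta)$ be the probability that it ends.
2. Show slate 1 until the first failure, and let $N$ count the successes in this step.
3. Toss a coin with heads probability
$$\frac12\int_0^1(1-q)^{1-u}\prod_{i=1}^N\Big(1-\frac ui\Big)\,du\ \in[0,1].$$
On heads, start $\pi'$ afresh. On tails, start $\pi$ afresh.

Step 2 has expected length $1/(1-m_1(\theta))\le\max\{1,e^\theta\}/(1-q)$. For $\theta>0$ it is reached with probability at most $e^{-\theta}$. Steps 1 and 2 therefore incur regret at most $C$ for every $\theta$.

Since $\mathbb P_\theta(N=j)=(1-m_1)m_1^j$, the binomial series gives
$$\mathbb E_\theta\prod_{i=1}^N\Big(1-\frac ui\Big)=(1-m_1)^u=(1-q)^ue^{-uy_1(\theta)}.$$
So the coin lands heads with probability $\eta g(\theta)$, where $\eta=(1-q)/2$. Optimality of $\pi$ yields
$$\int r_\pi\,dF\le C+\int\psi\,\big[\eta g\,r_{\pi'}+(1-\eta g)\,r_\pi\big]\,dF,$$
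which rearranges to
$$\int\Big[\frac{1-\psi}{\eta}+\psi g\Big]r_\pi\,dF\le\int\psi g\,r_{\pi'}\,dF+\frac C\eta.$$

For $\theta<0$, we have $\psi=1$ and the bracket equals $\bar g$. For $\theta>0$, we have $\psi\le e^{-\theta}\le g\le1$, so the bracket is at least $2(1-\psi)+\psi^2\ge1=\bar g$. In both cases $\psi g\,r_{\pi'}\le d_{\pi'}$ by (1). All regrets vanish at $\theta=0$. ∎

## C. Proof of Proposition 2

We may assume $K\ge2$. Fix $s\in(0,1]$ and use the notation of Algorithm 1. The times $\rho$ and $\tau$ are viewed as functions of an infinite sequence of slate-1 outcomes. Put
$$\varphi(\theta)=\mathbb P_\theta(\rho=\infty),\qquad\tilde\tau=\sum_{t<\tau}\delta^t.$$
The following three lemmas are proved in Appendices F.2–F.4.

**Lemma 3.** *We have $\varphi=0$ on $B$, and $1-\varphi(\theta)\le w/2$ for $\theta\le-2s$. For every $\theta$, $\mathbb E_\theta[\rho;\rho<\infty]\le C/s^2$.*

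**Lemma 4.** *There is a constant $C_0$ such that $J(G)=0$ implies $J(G|_B)\le(C_0/s)\,G(A)$.*

**Lemma 5.** *There are a constant $\kappa>0$ and a function $\mathcal E\ge0$ with $\int_A\mathcal E\,dF\le CF(A)/s$ such that, for $F$-almost every $\theta\in A$,*
$$x_1\,\mathbb E_\theta\tilde\tau\le r_\pi(\theta)-\kappa wW_\pi(\theta)+\mathcal E(\theta).$$

**Step 1: a single scale.** Let $\pi_s={\sf SIFT}(s)$. Replacing a success by a failure multiplies $L_n$ by a constant times $e^{-\theta}$. By (2) and the homogeneity of $J$, this preserves the inequality that defines $\tau$. Thus $\tau$ is nondecreasing in the outcomes, while $\mathbf 1\{\rho=\infty\}$ is nonincreasing.

For $\theta\in A$, ${\sf APP}$ has no regret, so (T3) gives
$$r_{\pi_s}\le x_1\mathbb E_\theta[\rho;\rho<\infty]+\varphi\,x_1\mathbb E_\theta\tilde\tau+(1-\varphi)\,r_\pi.$$
For $\theta\in B$, the time $\rho$ is almost surely finite, and ${\sf APP}$ has regret $r_\pi+v_\pi$. Combining these observations with Lemmas 3 and 5, we obtain
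$$r_{\pi_s}\le r_\pi+\frac{C\bar\theta}{s^2}+\mathbf 1_A\big(\mathcal E-\kappa\varphi wW_\pi\big)+\mathbf 1_B\,\mathbb P_\theta(\tau<\rho)\,v_\pi.\tag{3}$$

A change of measure and the definition of $\tau$ control the last term:
$$\begin{aligned}\int_B\mathbb P_\theta(\tau<\rho)\,v_\pi\,dF&\le\mathbb E_0\big[J(L_\tau F|_B);\,\tau<\rho\big]\\&\le\frac{C_0}{s}\,\mathbb E_0\big[(L_\tau F)(A);\,\tau<\rho\big]\le\frac{C_0}{s}F(A).\end{aligned}\tag{4}$$

Now integrate (3) and use $\int r_\pi\,dF\le\int r_{\pi_s}\,dF$. Since $\mathbf 1_A\le\bar\theta/s$, and $\varphi\ge1/2$ for $\theta\le-2s$, we get
$$\int_{\theta\le-2s}wW_\pi\,dF\le\frac{C}{s^2}\int\bar\theta\,dF.\tag{5}$$
By homogeneity, (5) holds for any finite measure and any policy optimal for it. Taking $s=1$ bounds the contribution of $\theta\le-2$ to the proposition.

**Step 2: summing over scales.** The intervals $I_s=(-4s,-2s]$, for $s=2^{-j}$ and $j\ge1$, partition $(-2,0)$. To make the bounds summable, we apply (5) only once the data suggest that $|\theta|=O(s)$.

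Call a period of $\pi$ *active* if $k_t\ge1$. Let $X_n$ and $M_n$ be the sums of $Z_t-q_{k_t}$ and of $Z_t-m_{k_t}(\theta)$, respectively, over the first $n$ active periods. If the active periods run out, keep $M_n$ constant, so that it is a martingale. Let $\sigma$ be the first time at which $n\ge s^{-2}$ active periods have been completed and $|X_n|\le2sn$.

For $\theta\in I_s$, we have $|X_n-M_n|\le sn$. For $n\ge s^{-2}$, the probability of more than $n$ active periods before $\sigma$ is thus at most $\mathbb P_\theta(|M_n|>sn)\le2e^{-2s^2n}$. The expected number of active periods before $\sigma$ is therefore at most $C/s^2$. They contribute at most $C/s$ to $W_\pi(\theta)$.

For general $\theta$, we have $|X_n-M_n|\ge c_1\bar\theta n$ for a constant $c_1$. If $c_1\bar\theta\ge4s$, then $\sigma<\infty$ requires, for some $n\ge s^{-2}$,
$$|M_n|\ge\frac{c_1\bar\theta n}{2}\ge\frac{c_1\bar\theta}{4}\,n+\frac{c_1\bar\theta}{4s^2}.$$
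By (T2), it follows that for every $\theta\neq0$,
$$\mathbb P_\theta(\sigma<\infty)\le C\min\{1,s^2/\bar\theta^2\}.$$

For each history $h$ ending at $\sigma$, apply (5) to $L_hF$ and the continuation of $\pi$. Multiply by $\mathbb P_0(h)$ and sum over $h$. Since $\bar\theta\le4s$ on $I_s$,
$$\begin{aligned}\int_{I_s}\bar\theta wW_\pi\,dF&\le CF(I_s)+\frac Cs\int\bar\theta\,\mathbb P_\theta(\sigma<\infty)\,dF\\&\le CF(I_s)+C\int_{\theta\ne0}\min\Big\{\frac{\bar\theta}{s},\frac{s}{\bar\theta}\Big\}\,dF.\end{aligned}$$
For each $\theta$, the last integrand sums to at most $4$ over dyadic $s$. Summing over $s$ completes the proof. ∎

## D. Proofs of Theorems 1 and 2 and Corollary 1

Let $\pi$ be utility-optimal and let $\pi'$ be engagement-optimal. By (1) and Proposition 1,
$$\int d_\pi\,dF\le\int d_{\pi'}\,dF+C+C\int\bar\theta W_\pi\,dF.\tag{6}$$
If $K=1$, then $W_\pi=0$ and both theorems follow. For their proofs we now assume $K\ge2$.

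*Proof of Theorem 1.* Let $\hat\pi={\sf SIFT}(1)$. Integrating (3) and using (4) gives $\int r_{\hat\pi}\,dF\le\int r_\pi\,dF+C$, which is the utility guarantee.

Next, multiply (3) by $\bar g$. We have $\bar g\,v_\pi\le v_\pi$, because $\bar g\ge1$ everywhere and $\bar g=1$ wherever $v_\pi>0$. So (4) still applies, and Proposition 1 gives
$$\int\bar g\,r_{\hat\pi}\,dF\le\int\bar g\,r_\pi\,dF+C\le\int d_{\pi'}\,dF+C.$$
The policy $\hat\pi$ shows wide slates only after time $\rho$. By Lemma 3,
$$W_{\hat\pi}\le(1-\varphi)W_\pi\le e^2wW_\pi.$$
Proposition 2 and (1) now give $\int d_{\hat\pi}\,dF\le\int d_{\pi'}\,dF+C$. ∎

*Proof of Theorem 2.* If $V_{\sf N}\ge-b$, then $w\ge e^{-b-V_{\sf P}}$. The bound $Ce^b$ follows from (6) and Proposition 2.

For a general prior, Proposition 2 bounds the contribution of $\theta>-2$ to (6). Since $W_\pi\le r_\pi$, it remains to show that
$$\int_{\theta\le-2}r_\pi\,dF\le C\ln(2H).$$
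In ${\sf SIFT}(1)$, replace $\tau$ by the first checkpoint $t_j\ge C_1\ln(2H)$. Then $t_j\le C\ln(2H)$, and the screening phase incurs regret at most $Ct_j$.

Let $\theta>0$ and $\epsilon=q-m_1(-1)>0$. The event $\rho>t_j$ implies $S_{t_j}\le(q-\epsilon)t_j$. Its probability is at most $e^{-2\epsilon^2t_j}$ by Hoeffding's inequality. It is also at most $e^{-\epsilon\theta t_j}$, because $L_{t_j}(\theta)$ is at most this value on the event. For large $C_1$, switching to ${\sf APP}$ therefore contributes regret at most
$$H\theta\,e^{-\epsilon^2t_j-\epsilon\theta t_j/2}\le C.$$

For $\theta\le-2$, the policy $\pi$ is restarted with probability at most $1/2$. Optimality of $\pi$ thus gives $\frac12\int_{\theta\le-2}r_\pi\,dF\le Ct_j+C$. ∎

*Proof of Corollary 1.* The values of ${\sf APP}$ show that ${\sf Eng}^*$ and ${\sf Util}^*$ are at least $cH$. This gives the first two ratios.

For the third, run a trial of depth $\sqrt H$ followed by ${\sf APP}$. By Lemma 2, its regret is at most $C\sqrt H$ for $\theta<0$, and at most $H\theta e^{-\theta\sqrt H}\le\sqrt H$ for $\theta>0$. Hence ${\sf Util}({\sf OPT})-{\sf Util}^*\le C\sqrt H$. ∎

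## E. Proof of Theorem 3

**Part (a).** The two values of $\theta$ are $\theta_-=-1-V_{\sf P}$ and $\theta_+=(1-p)/p-V_{\sf P}$. Note that $\int d_{\sf APP}\,dF\le pH$. Let $t_*$ be the first period in which $\pi$ shows a niche item, and put $\xi=\mathbb E\,\delta^{t_*}$. This quantity does not depend on $\theta$.

If $\xi\ge1/2$, then $d_\pi(\theta_-)\ge|y_1(\theta_-)|/2$. For small $p$, the policy $\pi$ therefore obtains at least $c$ less engagement than ${\sf APP}$.

If $\xi<1/2$, then $\int r_\pi\,dF\ge pHy_K(\theta_+)/2$, and this lower bound tends to $H/2$ as $p\to0$. Proposition 1 with $\pi'={\sf APP}$ shows that the optimal utility regret is at most $pH+C$. The claim follows. ∎

**Part (b).** Put $\lambda_k=-\ln(1-q_k)$. Since $q$ is transcendental, $\lambda_2/\lambda_1$ is irrational. Let $n+1$ run through the denominators of its continued-fraction convergents. The best-approximation property (Khinchin 1964) gives
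$$\operatorname{dist}(j\lambda_2/\lambda_1,\mathbb Z)\ge\frac{1}{2n+2}\qquad(1\le j\le n).\tag{7}$$
Set $\epsilon=n^{-4}$ and $z=n\lambda_2$. Choose $\delta$ so that $Hy_2(\epsilon)=e^z$. Then $\ln H=z+O(\ln n)$.

Let $F$ be uniform on $\{-b,\epsilon\}$. As $b\to\infty$, the regrets $r_\pi(-b)$ and $d_\pi(-b)$ converge, uniformly in $\pi$, to the discounted sums of $\lambda_{k_t}$ and of $e^{\lambda_{k_t}}-1$ along the path with no successes. Choose $b$ so that both errors are at most $n^{-3}$.

Consider first the policy that shows slate 2 for $n$ periods. It continues with slate 2 forever if there was a success, and otherwise switches to ${\sf APP}$. It satisfies
$$r(-b)+r(\epsilon)\le z+n^{-3}+(1-q_2)^nHy_2(\epsilon)=z+1+n^{-3}.\tag{8}$$

Now let $\pi$ be utility-optimal. We may assume it is deterministic, since a randomized optimal policy is a mixture of deterministic optimal ones. On the path with no successes, let $T$ be its first period with slate 0. Let $n_1,n_2$ count the uses of slates 1 and 2 before $T$.

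By (8), and because $H$ is exponential in $n$, we have $T=O(n)$. The value $J$ is zero at $T$, so switching to ${\sf APP}$ there preserves optimality. Put $u=n_1\lambda_1+n_2\lambda_2-z$. The modified policy has
$$r(-b)\ge z+u-O(n^{-3}),\qquad r(\epsilon)\ge e^{-(z+u)-T\epsilon}\,\delta^Te^z=e^{-u}\big(1-O(n^{-3})\big).$$
Comparing with (8) gives $u+e^{-u}(1-O(n^{-3}))\le1+O(n^{-3})$. Hence $|u|=O(n^{-3/2})$. For large $n$, this and (7) force $n_2=n$. Consequently,
$$d_\pi(-b)\ge(1-o(1))\,z\,f(\lambda_2).$$

Finally, consider the policy that shows slate 1 for $\lceil z/\lambda_1\rceil$ periods. It then shows slate 2 forever if there was a success, and otherwise switches to ${\sf APP}$. It has $d(-b)\le zf(\lambda_1)+O(1)$ and $d(\epsilon)\le r(\epsilon)=O(1)$. Therefore
$${\sf Eng}^*-{\sf Eng}(\pi)\ge\frac{f(\lambda_2)-f(\lambda_1)-o(1)}{2(1+2a)}\,\ln H,$$
and $f(\lambda_2)>f(\lambda_1)$. ∎

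## F. Proofs of Helper Lemmas

### F.1. Proof of Lemma 1

(i) We have $y_k=\chi(y_1)$, where $\chi(v)=\ln(ke^v-k+1)$ is concave and $\chi(0)=0$. So $\chi(v)/v$ is nonincreasing.

(ii) Direct calculation gives $m_k/x_k=wf(x_k)/(1-w)$. Now use $f'\ge1/2$ and $x_k-x_1\ge q(1-w)$.

(iii) Suppose first that $\theta\le z<0$. By (i) and (ii),
$$\frac{\ell_k(z)}{x_k}\le\frac{\ell_1(z)}{x_1}-\frac{qw}{2}.$$
Moreover, $\ell_1(z)\le q-m_1=q(1-w)(1-m_1)\le x_1$. The claim follows in this case.

For $z>0$, the quantity $\ell_k(z)$ is the average over $u\in[0,z]$ of
$$m_k(u)-m_k=(e^u-w)\,q_k\,e^{-y_k(u)}\,(1-m_k).$$
Here $q_k/x_k\le q/x_1$ and $e^{-y_k(u)}\le e^{-y_1(u)}$. Also $m_k\ge2m_1$ and $m_1\ge qw$, so $1-m_k\le(1-qw)(1-m_1)$. Multiplying these three bounds proves (iii). ∎

### F.2. Proof of Lemma 3

Since $\Delta\ge cs$, we have $t_0\le C/s^2$. If $\theta\ge-s$, Hoeffding's inequality gives
$$\mathbb P_\theta(\rho>t_j)\le\exp(-2t_j4^{-j-1}\Delta^2)\to0.$$
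If $\theta\le-2s$, then $\omega_j-m_1(\theta)\ge\Delta/2$. By Chebyshev's inequality and $m_1(\theta)\le w$,
$$1-\varphi\le\sum_{j\ge0}\frac{4m_1(\theta)}{t_j\Delta^2}\le\frac w2.$$

Finally, let $\theta$ be arbitrary and $j\ge1$. The event $\rho=t_j$ requires both $S_{t_{j-1}}/t_{j-1}\le\omega_{j-1}$ and $S_{t_j}/t_j>\omega_j$. One of these two events, determined by $\theta$, is a deviation from the mean of at least $(\omega_j-\omega_{j-1})/2=2^{-j-2}\Delta$. Hence
$$\mathbb P_\theta(\rho=t_j)\le\exp(-2t_{j-1}4^{-j-2}\Delta^2)\le\exp(-2^{j+1}).$$
Summing against $t_j=8^jt_0$ gives $\mathbb E_\theta[\rho;\rho<\infty]\le Ct_0$. ∎

### F.3. Proof of Lemma 4

Run a policy that is optimal for $G|_B$, but switch to ${\sf APP}$ at the first time $\zeta$ at which $L_h(-s)\ge2$. By Ville's inequality, $\mathbb P_0(\zeta<\infty)\le1/2$.

The function $\ln L_h$ is concave and vanishes at $0$. At time $\zeta$, we therefore have $L_h\ge1$ on $[-s,0]$ and $L_h\le1$ on $[0,\infty)$. By (2), the gain forgone on $B$ through switching is at most
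$$\mathbb E_0\big[J(L_hG|_B);\,\zeta<\infty\big]\le\tfrac12J(G|_B).$$

For $\theta\in A$, the increments of $\ln L_h(-s)$ are at most $s\le1$. Under slate $k\ge1$, their mean is
$$\int_{-s}^0\big(m_k(u)-m_k(\theta)\big)\,du\ge\frac s2\big(m_k(-s/2)-m_k(-\bar\theta)\big)\ge cs\bar\theta\ge csx_k,$$
where we used $s\le\bar\theta\le1$. By (T1), the gain at $\theta$ is at least $-C/s$. Thus
$$0=J(G)\ge\tfrac12J(G|_B)-(C/s)\,G(A).$$
∎

### F.4. Proof of Lemma 5

Fix $\theta\in A$, and evaluate $x_k$ and $m_k$ at $\theta$. The constant $\kappa\in(0,q/4]$ is chosen in Step 3. Put
$$\beta_k=-\ln(1-m_k),\qquad\alpha_1=1,\qquad\alpha_k=(1-\kappa w)\frac{x_k}{x_1}\quad(k\ge2).$$
Then $\alpha_k\ge1$ and $\beta_k\le Cw$. By Lemma 1(ii) and the monotonicity of $-\ln(1-m)/m$, we also have $\alpha_k\beta_1\le\beta_k$.

Let $T$ be the first time at which the history $h$ of $\pi$ satisfies $J(L_hF)=0$. Before $T$, the policy never shows slate 0. We will show that about $\alpha_k$ periods of slate 1 can replace each period of slate $k$.

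**Step 1: a coupling.** Take independent Poisson processes of intensity $\beta_1$ on $[0,1)$, and call them *cells*. The indicators that the cells are nonempty form an i.i.d. sequence of slate-1 outcomes, on which we evaluate $\tau$. We simulate $\pi$ up to time $T$ from the same cells, drawing them in order as needed.

* A period with slate 1 draws the next unused cell. It is a success if that cell is nonempty.
* Wide periods read from a *tape* of cells laid end to end. A period with slate $k$ reads the next stretch of length $\alpha_k$, first extending the tape with just enough unused cells. It is a success if the stretch contains a point. Otherwise it is a success with independent probability $1-e^{\alpha_k\beta_1-\beta_k}$.

Unread portions of cells are independent of everything read so far. The simulation therefore has the law of $\pi$ under $\theta$.

Suppose $T<\infty$. Let $n_k$ count the periods with slate $k$ before $T$, and put
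$$n=\sum_{k\ge2}n_k,\qquad Q=\sum_{k\ge2}n_k\frac{x_k}{x_1},\qquad j_0=\lceil(1-\kappa w)Q\rceil\ge n.$$
Exactly $n_1+j_0$ cells have been drawn, and $j_0$ of them are on the tape. Let $S'$ count the nonempty tape cells, and let $S''$ count the successes in wide periods.

For $z\ge\theta$ with $z\ne0$, put $\nu(z)=z/y_1(z)$. By convexity, $1\le\nu(z)\le\bar\nu:=|\theta|/x_1$. Define
$$D(z)=j_0-\sum_{k\ge2}n_k\frac{y_k(z)}{y_1(z)}-(S'-S'')\,\nu(z),\qquad\Xi=\sup_z\big(-D(z)\big)^+.$$
Step 3 will show that
$$\mathbb E_\theta[\Xi;\,T<\infty]\le C/\bar\theta.\tag{9}$$

**Step 2: bounding $\tau$.** Let $L$ be the likelihood of $\pi$'s history at time $T$, and put $G=LF$. We may assume $F(A)>0$. Define
$$U=\frac{G([\theta,-s))}{G(A)},\qquad\gamma=\frac{\ln(1/U)}{|y_1(-s)|}.$$
Given the history and the event $\theta\in A$, the parameter has law $G|_A/G(A)$. Its upper quantile $U$ thus satisfies $\mathbb P(U\le u)\le u$. Consequently,
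$$\int_A\mathbb E_\theta[\ln(1/U);\,T<\infty]\,dF\le F(A).\tag{10}$$
In particular, $\gamma$ is almost surely finite for $F$-almost every $\theta\in A$.

Draw further cells, and let $\hat S_i$ count the nonempty ones among the first $i$. The walk $i-\bar\nu\hat S_i$ has increments at most $1$. By Pinsker's inequality, its drift satisfies
$$1-m_1\bar\nu=\frac{\mathrm{kl}(m_1\|q)}{x_1}\ge\frac{2(q-m_1)^2}{x_1}\ge c\bar\theta.$$
Let $N$ be the first time the walk reaches or exceeds $\Xi+\gamma$. By (T1) and (9),
$$x_1\,\mathbb E_\theta[N+1;\,T<\infty]\le\frac Cs\Big(1+\mathbb E_\theta[\ln(1/U);\,T<\infty]\Big)=:\mathcal E(\theta).$$
By (10), $\int_A\mathcal E\,dF\le CF(A)/s$.

Let $L'=L_{n_1+j_0+N}$ be the likelihood of all the cells drawn. For $z\ge\theta$ with $z\neq0$,
$$\frac{\ln(L'(z)/L(z))}{-y_1(z)}=D(z)+N-\hat S_N\,\nu(z)\ge\gamma.$$
Thus $L'\ge L$ on $[\theta,0]$, $L'\le L$ on $[0,\infty)$, and $L'\ge L/U$ on $[\theta,-s)$. By (2) and Lemma 4,
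$$J(L'F|_B)\le J(G|_B)\le\frac{C_0}{s}\,G(A)\le\frac{C_0}{s}\,(L'F)(A).$$
Hence $\tau\le n_1+j_0+N\le\sum_{t<T}\alpha_{k_t}+N+1$. Since $\alpha_k\ge1$,
$$\tilde\tau\le\sum_{t<T}\delta^t+\delta^T(\tau-T)^+\le\sum_{t<T}\delta^t\alpha_{k_t}+N+1.$$
If $T=\infty$, then $\tilde\tau\le\sum_t\delta^t\alpha_{k_t}$ holds trivially. Finally, $x_1\alpha_k=x_k(1-\kappa w\mathbf 1\{k\ge2\})$ for $k\ge1$. Multiplying by $x_1$ and taking expectations proves the lemma, given (9).

**Step 3: proof of (9).** We distinguish two ranges, separated by a constant $b_0\ge1$ chosen below.

*Case 1: $\theta<-b_0$.* Let $R_i$ be the number of points read in the $i$th wide period, and let $Z_{(i)}$ be that period's outcome. Put $Y_j=\sum_{i\le j}(R_i-Z_{(i)})$. Let $R'$ count the points on the unread end of the tape, so that $\mathbb E_\theta[R';T<\infty]\le\beta_1\le Cw$.

We have $S'-S''\le Y_n+R'$. Lemma 1(i) gives $-D(z)\le\kappa wQ+\nu(z)(S'-S'')$. Also $Q\le C_2n$, and $\nu Y_n\le Y_n+\bar\nu Y_n^+$. Therefore
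$$\Xi\le\sup_{j\ge0}\,(Y_j+C_2\kappa wj)+\bar\nu\Big(\sup_{j\ge0}Y_j+R'\Big),\tag{11}$$
where $j$ ranges over the wide periods that occur before $T$, with $Y_0=0$.

Under slate $k$, the count $R_i$ is Poisson with mean $\mu=\alpha_k\beta_1\le Cw$. Since $\beta_1\le m_1+Cw^2$, Lemma 1(ii) shows that the increment $R_i-Z_{(i)}$ has conditional mean
$$\mu-m_k\le-x_kqw/2+Cw^2\le-c_2w,$$
provided $b_0$ is large. This choice does not depend on $\kappa$.

The increment is an integer at least $-1$, so it equals $-1$ with probability at least $c_2w$. It equals $l\ge1$ with probability at most $\mu^{l+1}/(l+1)!$. Hence, for a small constant $c_3$ and $2\le u\le c_3/w$,
$$\mathbb E\big[u^{R_i-Z_{(i)}}\mid\text{past}\big]\le1-c_2w/2+u\mu^2\le1-c_2w/4.$$
Enlarge $b_0$ so that $c_3/w\ge2$ throughout this case.

With $u=c_3/w$, Ville's inequality gives $\mathbb P_\theta(\sup_jY_j\ge l)\le u^{-l}$. Thus $\mathbb E_\theta\sup_jY_j\le Cw$.

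Now fix $\kappa\le q/4$ with $C_2\kappa\le c_2/4$. Taking $u=2$ shows that $2^{Y_j+C_2\kappa wj}$ is a supermartingale. The first supremum in (11) therefore has mean at most $1/\ln2$. Since $\bar\nu\le C|\theta|$ and $|\theta|w\le1$, we obtain (9).

*Case 2: $-b_0\le\theta<-s$.* In this range, $\bar\nu\le C$ and $w\ge c$. Convexity also gives, for $z\ge\theta$,
$$\ell_1(z)\ge\ell_1(\theta)=\frac1{|\theta|}\int_\theta^0\big(m_1(u)-m_1\big)\,du\ge c\bar\theta.$$
Write
$$\frac{D(z)}{\nu(z)}=\Big[j_0\ell_1(z)-\sum_{k\ge2}n_k\ell_k(z)\Big]-(S'-j_0m_1)-\Big(\sum_{k\ge2}n_km_k-S''\Big).$$
By Lemma 1(iii) and $\kappa\le q/4$,
$$\sum_{k\ge2}n_k\ell_k(z)\le(1-2\kappa w)\,Q\,\ell_1(z)\le(1-\kappa w)\,j_0\,\ell_1(z).$$
The bracket is therefore at least $\kappa wj_0\ell_1(z)\ge c\bar\theta(j_0+n)$.

The other two terms are values of martingales, indexed by tape cells and by wide periods, respectively. For the first, note that each cell is assigned to the tape before it is inspected. Both martingales have increments in intervals of length $1$. Applying (T2) to each, with $\alpha=c\bar\theta$, gives $\mathbb E_\theta[\Xi;T<\infty]\le C/\bar\theta$. This proves (9) and the lemma. ∎
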